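# Low $L_1$-Norm and the Least Likely Monomial: A Sharp Khintchine Inequality for Biased Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can the $L_1$-norm of a polynomial in independent biased bits be, compared with its $L_2$-norm? Bounds on this ratio convert squared-error lower bounds into absolute-error lower bounds, as in the study of sparse predictors. Let $p_*=0.3176\ldots$ be the real root of $(1-p)^3=p$. We show that if each bit equals $1$ with probability at most $p_*$, then the ratio for any multilinear polynomial is at least the ratio for its least likely monomial. This gives the exact constant in every degree and for every prescribed set of monomials. The threshold $p_*$ cannot be raised, and strictly below it we find all cases of equality. The result extends to products of finite probability spaces, to coefficients in any normed space, and, with other thresholds, to higher moments. It fails for every bias when $L_1$ is replaced by $L_r$ with $r>1$.

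## 1 Introduction

The squared error of a predictor can often be computed exactly, while its absolute error cannot. A lower bound on the absolute error then requires an inequality between first and second moments. Shalev-Shwartz and Srebro [13] needed one to show that matching a predictor of $\ell_1$-norm $B$ to within $\epsilon$ may take $\Omega(B^2/\epsilon^2)$ features. Their Lemma 4 concerns a polynomial $Q$ of degree $d$ in independent Bernoulli variables with parameters in $[0.05,0.95]$, and states that
$$\mathbb E|Q|\ \ge\ 0.2^d\,(\mathbb E Q^2)^{1/2}. \tag{1}$$
They suggested it as a general tool for lower bounds. How far can it be improved?

A single monomial gives an obstruction. If $\mathbb P[x_i=1]=p_i$, then $\prod_{i\in S}x_i$ has $L_1/L_2$ ratio $\prod_{i\in S}\sqrt{p_i}$. So the base in Eq. 1 cannot exceed $\sqrt{0.05}=0.2236\ldots$. One might expect cancellation among many monomials to produce smaller ratios.

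We show that this does not happen when all $p_i\le p_*$. For every family $\mathcal F$ of sets and all coefficients,
$$Q=\sum_{S\in\mathcal F}a_S\prod_{i\in S}x_i\qquad\Longrightarrow\qquad \mathbb E|Q|\ \ge\ \min_{S\in\mathcal F}\prod_{i\in S}\sqrt{p_i}\ \cdot(\mathbb EQ^2)^{1/2}. \tag{2}$$
The biases may differ, and nothing is lost as the degree or the number of variables grows. Our main theorem also allows biases above $p_*$, each with its own explicit factor. It shows that the best constant in Eq. 1 is exactly $0.05^{d/2}$. For any common bias in $(p_*,1/2]$, we show that Eq. 2 fails in all large degrees.

**Related work** For linear forms in unbiased signs, the best constant is $1/\sqrt2$. This is due to Szarek [14], and to Latała and Oleszkiewicz [9] for vector coefficients.

For biased variables and general degree, the known bounds come from hypercontractivity. The sharp $L_2\to L_q$ hypercontractive constants are given by Oleszkiewicz [12] and Wolff [15], and other exponents are treated in [2]. The best earlier bound we know for biased variables is [11, Theorem 10.22]. If all atoms have mass at least $\lambda<1/2$, it gives the base $(\lambda/(1-\lambda))^{1/(2-4\lambda)}$. This is always less than $\sqrt\lambda$, so below the threshold it loses a factor exponential in $d$. At $\lambda=0.05$ it equals $0.1948\ldots$.

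The proof of Eq. 1 in [13] uses the squared $L_2\to L_4$ constant, which is $0.1789\ldots$ at $\lambda=0.05$. That proof therefore does not reach $0.2$ near the ends of the stated range. Our theorem shows that Eq. 1 is nevertheless true.

For unbiased bits, Eskenazis and Ivanisvili [4] improved the classical bound by complex-analytic methods. Ivanisvili and Xie [7] place the optimal base between $1/2.408\ldots$ and $1/\sqrt3$, so monomials are not extremal there. Our general formula takes the value $1/\sqrt3$ at this endpoint. Our main concern is the biased range, where constants and extremizers can be found exactly.

We borrow several ideas. Induction on coordinates is the standard route to hypercontractivity [1, 11]. Normalization by outer functions comes from complex interpolation [3]. The multipliers in Lemma 1 solve a dual extremal problem of the kind studied in [10]. Section 4.1 combines the use of squares, as in [7], with the tensor-power link between hypercontractivity and moment ratios (see [8]).

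## 2 Problem Setting

Let $\mathbf x=(x_1,\dots,x_n)$ have independent coordinates. Each $x_i$ takes values in a finite set $\Omega_i$ with at least two points, all of positive probability. Let $\lambda_i\in(0,1/2]$ be the smallest of these probabilities, and write $\lambda_S=\prod_{i\in S}\lambda_i$. A *cylinder* is an event that fixes the values of some coordinates.

Functions of $\mathbf x$ take values in a real or complex normed space $(V,|\cdot|)$, and $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. Let $\mathcal F$ be a nonempty family of subsets of $[n]$. We call $f$ an *$\mathcal F$-polynomial* if $f=\sum_{S\in\mathcal F}f_S$, where $f_S$ depends only on the coordinates in $S$. It has *degree at most $d$* if one can take $|S|\le d$ for all $S\in\mathcal F$.

Fix $s\in(1,\infty)$ and put $t=s/(s-1)$. With $u=\log\frac{1-\lambda}{\lambda}$, define $\sigma_s(\lambda)>0$ by
$$\sigma_s(\lambda)^2=\frac{\sinh\frac{u}{2s}}{\sinh\left(u-\frac u{2s}\right)}\quad(\lambda<\tfrac12),\qquad \sigma_s(\tfrac12)^2=\frac1{2s-1}.$$
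We use the following result.

**Sharp hypercontractivity** ([12, 15]; see [11, Theorem 10.18]). *Consider a finite probability space whose least atom has mass $\lambda\le1/2$, and let $\rho\in[0,1]$. Then*
$$\|\mathbb Eh+\rho(h-\mathbb Eh)\|_{2s}\le\|h\|_2 \tag{3}$$
*holds for all real functions $h$ if and only if $\rho\le\sigma_s(\lambda)$.*

The constant in our results is
$$c_s(\lambda)=\min\{\lambda^{1/t},\ \sigma_s(\lambda)\}.$$
We call $\lambda$ *subcritical* for $s$ if $\lambda^{1/t}\le\sigma_s(\lambda)$, and *strictly subcritical* if this inequality is strict. All sufficiently small $\lambda$ are strictly subcritical, because $\sigma_s(\lambda)^2\sim\lambda^{1/t}$ as $\lambda\to0$. The value $1/2$ is never subcritical, because $\log(2s-1)\ge2/t>(\log4)/t$.

For $s=2$ we have $\sigma_2(\lambda)^{-2}=1+1/\sqrt{\lambda(1-\lambda)}$. So $\lambda$ is subcritical exactly when $\lambda\le(1-\lambda)^3$, and $c_2$ is the increasing function
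$$c_2(\lambda)=\begin{cases}\sqrt\lambda, & \lambda\le p_*,\\[2pt] \left(1+1/\sqrt{\lambda(1-\lambda)}\right)^{-1/2}, & p_*\le\lambda\le1/2.\end{cases}$$

We also need three standard facts about $H^\infty$, the bounded analytic functions on the unit disc [5, 6]. Let $m$ be the uniform probability measure on the unit circle. For $0\le\rho<1$, let
$$d\omega_\rho(\zeta)=\frac{1-\rho^2}{|\zeta-\rho|^2}\,dm(\zeta).$$

- **(A)** Every $\varphi\in H^\infty$ has boundary values almost everywhere, and $\varphi(\rho)=\int\varphi\,d\omega_\rho$.
- **(B)** Let $w$ be a positive measurable function on the circle, bounded above and away from zero. There is an outer function $A$ with $A,1/A\in H^\infty$, $A(0)>0$, and $|A|^2=w$ almost everywhere.
- **(C)** Let $\theta\in H^\infty$ be *inner*, meaning $|\theta|=1$ almost everywhere on the circle, with $\theta(0)=\rho$. Then $\theta$ maps $m$ to $\omega_\rho$ (Löwner's lemma). For $\varphi\in H^\infty$, the boundary function of $\varphi\circ\theta$ is almost everywhere the composition of the two boundary functions.

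## 3 Guaranteed Lower Bound on the $L_1$-Norm

Our main theorem assigns the factor $c_s(\lambda_i)$ to coordinate $i$. The bound for a polynomial is the smallest product of these factors over its terms.

**Theorem 1** *Let $1<s<\infty$. On any product of finite probability spaces as above, every $\mathcal F$-polynomial $f$ with values in a normed space satisfies*
$$\|f\|_1\ \ge\ \min_{S\in\mathcal F}\ \prod_{i\in S}c_s(\lambda_i)\ \cdot\|f\|_s .$$

We first describe some consequences for $s=2$. Taking Bernoulli variables with $p_i\le p_*$ gives Eq. 2. Next, order the coordinates so that $\lambda_1\le\dots\le\lambda_n$, and let $1\le d\le n$. If $\lambda_d\le p_*$, then every $f$ of degree at most $d$ satisfies
$$\|f\|_1\ge\sqrt{\lambda_1\cdots\lambda_d}\ \|f\|_2 .$$
The indicator of a least likely cylinder on the first $d$ coordinates gives equality. Thus the best constant in Eq. 1 is $0.05^{d/2}$. On the uniform grid $[N]^n$ with $N\ge4$, it is $N^{-d/2}$.

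In the sparsity lower bound of [13, Theorem 2], the conditional biases lie in $[1/4,3/4]$. The factor $0.2$ in that proof can therefore be replaced by $1/2$, which raises the bound from $B^2/(45\epsilon^2)$ to $B^2/(6\epsilon^2)$ features.

**Proof of Theorem 1** Since $f$ takes finitely many values, we may assume that $V$ is finite-dimensional. We may also assume that it is complex: a real space embeds isometrically in its complexification with the norm $|v+iv'|=\max_\phi|v\cos\phi-v'\sin\phi|$.

We encode the terms of $f$ by divisibility of analytic functions. For $v\ge0$ let
$$\Theta_v(z)=\exp\left(-v\,\frac{1+z}{1-z}\right).$$
This function is inner, $\Theta_v(0)=e^{-v}$, and $\Theta_v\Theta_{v'}=\Theta_{v+v'}$. Put $v_i=-\log c_s(\lambda_i)$ and $\theta_i=\Theta_{v_i}$. Let $\mathcal A_n$ be the class of functions
$$F(z,\mathbf x)=\sum_{S\subseteq[n]}\Big(\prod_{i\in S}\theta_i(z)\Big)G_S(z,\mathbf x),$$
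where each $G_S$ is $V$-valued, is bounded and analytic in $z$, and depends on $\mathbf x$ only through the coordinates in $S$. The class is closed under addition and under multiplication by scalar functions in $H^\infty$. Below, the norms $\|\cdot\|_r$ are taken in $\mathbf x$ with $z$ fixed. We claim that
$$\|F(0)\|_s\ \le\ \int\|F(z)\|_1\,dm(z)\qquad\text{for all }F\in\mathcal A_n. \tag{4}$$

The claim implies the theorem. Let $W=\max_{S\in\mathcal F}\sum_{i\in S}v_i$. For each $S\in\mathcal F$, the product $\prod_{i\in S}\theta_i$ divides $\Theta_W$ in $H^\infty$. Hence $\Theta_Wf\in\mathcal A_n$, and Eq. 4 gives $e^{-W}\|f\|_s\le\|f\|_1$.

We prove Eq. 4 by induction on $n$. The case $n=0$ follows from (A) and the triangle inequality. For $n\ge1$, write $\theta=\theta_n$, $\rho=\theta(0)=c_s(\lambda_n)$, $\omega=\omega_\rho$ and $k=\rho^{-2}-1$. Let $F_\xi$ be the restriction of $F$ to $x_n=\xi$. Terms with $n\notin S$ cancel in a difference of two restrictions, so
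$$F_\xi\in\mathcal A_{n-1},\qquad F_\xi-F_\eta\in\theta\,\mathcal A_{n-1}\qquad(\xi,\eta\in\Omega_n). \tag{5}$$

Fix $\varepsilon>0$. By (C), there is a bounded function $w_\xi\ge\varepsilon$ on the circle such that
$$w_\xi\circ\theta=\varepsilon+\mathbb E_m\big[\,\|F_\xi\|_1\ \big|\ \theta\,\big].$$
Here the conditional expectation is over $z\sim m$. Let $A_\xi$ be the outer function with $|A_\xi|^2=w_\xi$ given by (B), and set
$$a_\xi=|A_\xi(\rho)|,\qquad b_\xi=A_\xi(0),\qquad \kappa_\xi=\frac{\min_\eta b_\eta^2}{b_\xi^2}\in(0,1].$$
We regard $a,b,\kappa$ as functions on the probability space $\Omega_n$.

The rest of the argument has three parts. Lemma 1 uses the induction hypothesis to bound each restriction:
$$\|F_\xi(0)\|_s\ \le\ a_\xi^2\,\frac{\kappa_\xi+\rho}{1+\kappa_\xi\rho}. \tag{6}$$
Lemma 2 is an inequality on $\Omega_n$ alone:
$$\Big\|a^2\,\frac{\kappa+\rho}{1+\kappa\rho}\Big\|_s\ \le\ \mathbb E\big[a^2+k(a-b)^2\big]. \tag{7}$$
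Lemma 3 returns to the circle:
$$a_\xi^2+k(a_\xi-b_\xi)^2\ \le\ \int w_\xi\,d\omega\ =\ \varepsilon+\int\|F_\xi\|_1\,dm. \tag{8}$$
Take the $L_s$-norm of Eq. 6 in $\xi$, and apply Eqs. 7 and 8. This gives $\|F(0)\|_s\le\varepsilon+\int\|F\|_1\,dm$. Letting $\varepsilon\to0$ proves Eq. 4. □

**Lemma 1** *In the setting above, if Eq. 4 holds on $\mathcal A_{n-1}$, then Eq. 6 holds for every $\xi\in\Omega_n$.*

**Proof** For any $\varphi\in H^\infty$ and any $\xi$, conditioning on $\theta$ and using (C) gives
$$\int\big\|\big((\varphi/A_\xi^2)\circ\theta\big)\,F_\xi\big\|_1\,dm=\int\frac{|\varphi|}{w_\xi}\,(w_\xi-\varepsilon)\,d\omega\ \le\ \int|\varphi|\,d\omega. \tag{9}$$
Fix $\xi$, let $\eta$ minimize $b$, and write $\kappa=\kappa_\xi=b_\eta^2/b_\xi^2$. Define
$$\alpha(\zeta)=\frac{\rho(1+\kappa\zeta)^2}{A_\xi(\zeta)^2},\qquad \beta(\zeta)=\frac{\kappa(\zeta-\rho)(1-\rho\zeta)}{A_\eta(\zeta)^2}.$$
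Then $\alpha(0)+\beta(0)=\rho/b_\xi^2-\kappa\rho/b_\eta^2=0$. So $\gamma(\zeta)=(\alpha(\zeta)+\beta(\zeta))/\zeta$ belongs to $H^\infty$. By Eq. 5,
$$H:=\frac{\alpha(\theta)F_\xi+\beta(\theta)F_\eta}{\theta}=\alpha(\theta)\,\frac{F_\xi-F_\eta}{\theta}+\gamma(\theta)F_\eta\ \in\ \mathcal A_{n-1}.$$
Since $\theta(0)=\rho$ and $\beta(\rho)=0$,
$$\|H(0)\|_s=\frac{(1+\kappa\rho)^2}{a_\xi^2}\,\|F_\xi(0)\|_s .$$
On the circle we have $|\theta|=1$ and $|1-\rho\zeta|=|\zeta-\rho|$. The triangle inequality and Eq. 9 therefore give
$$\begin{aligned}\int\|H\|_1\,dm&\le\rho\int|1+\kappa\zeta|^2\,d\omega+\kappa\int|\zeta-\rho|^2\,d\omega\\&=\rho(1+\kappa^2+2\kappa\rho)+\kappa(1-\rho^2)=(\kappa+\rho)(1+\kappa\rho).\end{aligned}$$
Applying Eq. 4 to $H$ proves the lemma. □

**Lemma 2** *Consider a finite probability space whose least atom has mass $\lambda\le1/2$. Let $\rho=c_s(\lambda)$ and $k=\rho^{-2}-1$. For any positive functions $a,b$ on this space, Eq. 7 holds with $\kappa=(\min b)^2/b^2$.*

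**Proof** For $v<\rho^{-2}$ define
$$\psi(v)=\frac{(1-\rho^2)(v-1)}{1-\rho^2v}.$$
Maximizing a concave quadratic shows that, for every real $y'$,
$$\max_{y\in\mathbb R}\ \big[vy^2-y^2-k(y-y')^2\big]=\psi(v)\,y'^2. \tag{10}$$

Put $j=(\kappa+\rho)/(1+\kappa\rho)\in(0,1]$. Choose $g\ge0$ with $\|g\|_t=1$ and $\mathbb E[gja^2]=\|ja^2\|_s$. Every atom has mass at least $\lambda$, and $\rho\le\lambda^{1/t}$. Hence $\rho g\le1$ everywhere.

We have the identity
$$\kappa\psi(g)-\psi(gj)=\frac{(1-\rho^2)\,P}{(1-\rho^2g)(1+\kappa\rho)(1-\rho^2gj)},$$
where
$$\begin{aligned}P&=\kappa(g-1)\big[1-\rho^3g+\kappa\rho(1-\rho g)\big]-(1-\rho^2g)\big[\kappa(g-\rho)-(1-\rho g)\big]\\&=(1-\rho g)(1-\kappa)\big[(1-\kappa)(1-\rho^2g)+\kappa(1+\rho)(1-\rho g)\big].\end{aligned}$$
To check the factorization, note that both lines are quadratics in $\kappa$ with leading coefficient $\rho(g-1)(1-\rho g)$, and that they agree at $\kappa=0$ and $\kappa=1$. The denominator is positive and $P\ge0$, so $\psi(gj)\le\kappa\psi(g)$. Eq. 10 with $v=gj$ now gives
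$$\mathbb E[gja^2]\ \le\ \mathbb E\big[a^2+k(a-b)^2\big]+(\min b)^2\,\mathbb E\psi(g).$$

It remains to show that $\mathbb E\psi(g)\le0$. At each point, let $e$ be the maximizer in Eq. 10 for $v=g$ and $y'=1$. Then $\psi(g)=ge^2-e^2-k(e-1)^2$. Since $\rho\le\sigma_s(\lambda)$, we may apply Eq. 3 to $h=\mathbb Ee+(e-\mathbb Ee)/\rho$. Together with Hölder's inequality, this yields
$$\mathbb E[ge^2]\le\|e\|_{2s}^2\le(\mathbb Ee)^2+\rho^{-2}\operatorname{Var}e=\mathbb Ee^2+k\operatorname{Var}e\le\mathbb Ee^2+k\,\mathbb E(e-1)^2 .$$
Thus $\mathbb E\psi(g)\le0$. □

**Lemma 3** *Let $0<\rho<1$ and $k=\rho^{-2}-1$. Every $A\in H^\infty$ satisfies*
$$|A(\rho)|^2+k\big(|A(\rho)|-|A(0)|\big)^2\ \le\ \int|A|^2\,d\omega_\rho .$$

**Proof** The function $D(\zeta)=(A(\zeta)-A(\rho))/(\zeta-\rho)$ is in $H^\infty$. By (A),
$$\int|A|^2\,d\omega_\rho-|A(\rho)|^2=\int|A-A(\rho)|^2\,d\omega_\rho=(1-\rho^2)\int|D|^2\,dm\ \ge\ (1-\rho^2)|D(0)|^2 .$$
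The last expression equals $k|A(\rho)-A(0)|^2$, which is at least $k(|A(\rho)|-|A(0)|)^2$. □

## 4 Tightness and Extreme Examples

We first show that Theorem 1 is exact in the subcritical range, for each family $\mathcal F$ separately, and we identify the extremizers. We then show that neither the condition on the biases nor the exponent $1$ can be relaxed.

**Theorem 2** *Let $1<s<\infty$, suppose that every $\lambda_i$ is subcritical for $s$, and put $\Lambda=\min_{S\in\mathcal F}\lambda_S$. Let $0<r\le1$ and $r<r'\le s$. Then every $\mathcal F$-polynomial $f$ with values in a normed space satisfies*
$$\|f\|_r\ \ge\ \Lambda^{1/r-1/r'}\,\|f\|_{r'},$$
*and the constant is attained. If every $\lambda_i$ is strictly subcritical, then a nonzero $\mathcal F$-polynomial gives equality if and only if it is a fixed vector times the indicator of a cylinder of probability $\Lambda$.*

**Proof** Let $f\ne0$. By Hölder's inequality, $v\mapsto\log\|f\|_{1/v}$ is convex on $(0,\infty)$. Write $\Delta(v,v')$ for the slope of its chord over $[v,v']$. Theorem 1 says that $\Delta(1/s,1)\ge\log\Lambda$. A chord slope does not decrease when an endpoint moves to the right. Hence $\Delta(1/r',1/r)\ge\log\Lambda$, which is the stated inequality.

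Any multiple of the indicator of an event of probability $\Lambda$ gives equality. To obtain such an $\mathcal F$-polynomial, choose $S\in\mathcal F$ with $\lambda_S=\Lambda$ and fix each coordinate in $S$ at a least likely value.

Now suppose that all $\lambda_i$ are strictly subcritical and that $f$ gives equality. By continuity, all $\lambda_i$ are subcritical for some $s'>s$. Theorem 1 for $s'$ gives
$$\log\Lambda\le\Delta(1/s',1)\le\Delta(1/s',1/r)\le\Delta(1/r',1/r)=\log\Lambda .$$
So Hölder's inequality for the three distinct exponents $r<r'<s'$ is an equality. This forces $|f|$ to be constant on its support, and then $\mathbb P[f\ne0]=\Lambda$. All $\lambda_i$ are below $1/2$, so Lemma 4 in Appendix A completes the proof. □

### 4.1 The threshold cannot be raised

Let $K_d(p,s)$ be the infimum of $\|Q\|_1/\|Q\|_s$ over all $n$ and all nonzero real polynomials $Q$ of degree at most $d$ in $n$ independent Bernoulli$(p)$ variables.

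**Theorem 3** *For $0<p\le1/2$ and $1<s<\infty$,*
$$\lim_{d\to\infty}K_d(p,s)^{1/d}=c_s(p).$$
*If $p$ is subcritical, then $K_d(p,s)=p^{d/t}$ for every $d$. Otherwise $K_d(p,s)/p^{d/t}$ tends to zero exponentially. In particular, for $p_*<p\le1/2$, Eq. 2 fails in all sufficiently large degrees.*

**Proof** Multiplying polynomials in disjoint sets of variables shows that $K_{d+d'}\le K_dK_{d'}$. By Fekete's lemma, $K_d^{1/d}$ converges to $c=\inf_{d\ge1}K_d^{1/d}$. Theorem 1 gives $c\ge c_s(p)$, and the polynomial $x_1$ gives $c\le p^{1/t}$. We must show that $c\le\sigma_s(p)$.

If $Q$ has degree at most $d$, then applying $K_{2d}\ge c^{2d}$ to $Q^2$ gives
$$\|Q\|_{2s}\le c^{-d}\|Q\|_2 .$$
Let $h$ be a real function of one bit, and write $h_\rho=\mathbb Eh+\rho(h-\mathbb Eh)$. Expand in powers of $\rho$:
$$\prod_{i=1}^nh_\rho(x_i)=\sum_{d=0}^n\rho^dQ_d .$$
Each $Q_d$ has degree at most $d$. The $Q_d$ are orthogonal and sum to $\prod_ih(x_i)$, so $\|Q_d\|_2\le\|h\|_2^n$. For $0\le\rho<c$ we obtain
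$$\|h_\rho\|_{2s}^n\le\sum_{d=0}^n(\rho/c)^d\,\|Q_d\|_2\le\frac{\|h\|_2^n}{1-\rho/c}.$$
Taking $n$th roots and letting $n\to\infty$ gives Eq. 3 for every $h$. Hence $\rho\le\sigma_s(p)$, and so $c\le\sigma_s(p)$. The remaining assertions follow from this limit and Theorem 2. □

### 4.2 An exponent above one does not give the same guarantee

Theorem 2 covers every $r\le1$. One might hope that monomials remain extremal for $r$ slightly above $1$, at least when the bias is very small. This is false.

**Theorem 4** *Let $0<p\le1/2$ and $1<r<s<\infty$. For every sufficiently large $d$, some real polynomial $Q$ of degree at most $d$ in $d+1$ independent Bernoulli$(p)$ variables satisfies*
$$\|Q\|_r<p^{d(1/r-1/s)}\,\|Q\|_s .$$

**Proof** We have $\mathbb E|x_1-\delta|^r=p(1-\delta)^r+(1-p)\delta^r$. Since $r>1$, its right derivative at $\delta=0$ is $-rp<0$. Fix $\delta\in(0,1)$ with $\|x_1-\delta\|_r<p^{1/r}$. Let $n=d+1$ and
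$$Q=\prod_{i=1}^nx_i-\prod_{i=1}^n(x_i-\delta).$$
The leading monomials cancel, so $Q$ has degree at most $d$. As $n\to\infty$,
$$\|Q\|_r\le p^{n/r}+\|x_1-\delta\|_r^n=(1+o(1))\,p^{n/r}.$$
The value of $Q$ at $(1,\dots,1)$ gives $\|Q\|_s\ge(1-(1-\delta)^n)\,p^{n/s}$. So the ratio of the two norms is at most $(1+o(1))\,p^{(d+1)(1/r-1/s)}$, which proves the claim. □

## 5 Discussion

The biased Khintchine inequality of [13] can be improved exactly as far as its simplest example allows. For biases up to $p_*$, the least likely monomial determines the best constant, whatever the degree, the dimension or the coefficient space.

The proof also explains the threshold. Lemma 2 uses two separate conditions. The condition $\rho\le\lambda^{1/t}$ is forced by indicators of cylinders. The condition $\rho\le\sigma_s(\lambda)$ is forced by squares of polynomials. Theorem 1 shows that there is no third obstruction, and for $s=2$ these two conditions cross at $p_*$.

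Several questions remain. Above the threshold we determine the exponential rate but not the best constant in each fixed degree. For $r>1$ we show that monomials are not extremal, without identifying what replaces them. For $r<1$, monomials may remain extremal for a wider range of biases than Theorem 2 covers.

## A Additional Lemma

The following is a weighted form of the classical minimum-weight argument for Reed–Muller codes.

**Lemma 4** *Suppose that all $\lambda_i<1/2$. Let $f$ be a nonzero $\mathcal F$-polynomial, where $\lambda_S\ge\Lambda>0$ for every $S\in\mathcal F$. Then $\mathbb P[f\ne0]\ge\Lambda$. If equality holds, then $f$ is a fixed vector times the indicator of a cylinder.*

**Proof** We use induction on $n$, for all $\Lambda$ at once. For $n=0$, the function is a nonzero constant and $\Lambda\le\lambda_\emptyset=1$.

Let $n\ge1$, and let $f_\xi$ be the restriction of $f$ to $x_n=\xi$. Each nonzero $f_\xi$ satisfies the hypothesis with parameter $\Lambda$. A difference $f_\xi-f_\eta$ involves only the sets $S\setminus\{n\}$ with $n\in S\in\mathcal F$. So each nonzero difference satisfies the hypothesis with parameter $\Lambda/\lambda_n$.

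Suppose first that no $f_\xi$ vanishes identically. Each has support of probability at least $\Lambda$, so $f$ does too. In the case of equality, all these supports have probability exactly $\Lambda$. Each difference then has support of probability at most $2\Lambda<\Lambda/\lambda_n$, and so is zero. Thus $f$ does not depend on $x_n$, and the induction hypothesis applies.

Suppose instead that $f_\eta=0$ for some $\eta$. Every nonzero $f_\xi=f_\xi-f_\eta$ has support of probability at least $\Lambda/\lambda_n$. It therefore contributes at least $\Lambda$ to $\mathbb P[f\ne0]$. In the case of equality, exactly one restriction is nonzero, and its support has probability $\Lambda/\lambda_n$. By induction it is a fixed vector times the indicator of a cylinder, and hence so is $f$. □
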